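# On the number of values taken by the maximum of the partial sums for a class of small sets

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let $Z_n$ be the largest number of points of an i.i.d. sample of size $n$ that fall into one member of a countable Vapnik–Červonenkis class of sets of probability at most $\sigma^2$. Major estimated how large $Z_n$ can be. We ask how many values it takes. If $n\sigma^2\to0$, then with probability tending to one $Z_n$ is one of $w+1$ consecutive integers, where $w$ is a combinatorial rank of the class, not larger than its $L_1$-density exponent. For every class of positive rank, $w+1$ is the least number that works for all distributions and all subclasses of small sets. For classes with an ergodic family of symmetries the same conclusion holds as long as $n\sigma^2=o(\log n)$, although a single sum may then have unbounded variance. As a consequence, the scan statistic of a uniform sample is concentrated on two values for translation invariant classes of windows with bounded VC dimension, vanishing diameter and volume $o(\frac{\log n}n)$.*

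## 1. Introduction.

Let $\xi_1,\xi_2,\dots$ be independent random variables with distribution $\mu$ on a measurable space $(X,\mathcal X)$. Let $\mathcal C$ be a non-empty countable class of measurable sets with $\mu(C)\le\sigma^2$ for all $C\in\mathcal C$, where $\sigma>0$. Put
$$
Z_n=\max_{C\in\mathcal C}\sum_{j=1}^n\mathbf 1_C(\xi_j).
$$
Major [11], [12] studied such maxima for $L_1$-dense classes with parameter $D\ge1$ and exponent $L\ge1$. These are the classes which have an $\varepsilon$-net of at most $D\varepsilon^{-L}$ elements in the $L_1$ space of every probability measure, for all $0<\varepsilon\le1$. He showed that Poissonian effects take over when $n\sigma^2$ drops below $\log n$, and he bounded the point around which the maximum is concentrated.

In this range we ask on how many values $Z_n$ is concentrated. The answer depends on the following notion.

**Definition of the rank of a class of sets.** *Let $r\ge1$ and $R\ge2$. An $r\times R$ array of $\mathcal C$ consists of points $x_{ij}\in X$, $1\le i\le r$, $1\le j\le R$, and sets $C_\tau\in\mathcal C$, $\tau\in\{1,\dots,R\}^r$, such that $x_{ij}\in C_\tau$ if and only if $\tau_i=j$. The class is of type $(w,R)$ if it has no $(w+1)\times R$ array. Its rank is the least $w\ge0$ such that it is of type $(w,R)$ for some $R$. If there is no such $w$, the rank is infinite.*

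These arrays are one-formula versions of the ICT patterns that define dp-rank in model theory, see [2]. The rank is finite exactly for Vapnik–Červonenkis (VC) classes, and it is at most $L$ (see Section 2).

**Theorem 1.** *Let $\mathcal C$ be as above and of type $(w,R)$, $w\ge1$. Put $\varepsilon=n\sigma^2$. There is an integer $b$ such that*
$$
P(b\le Z_n\le b+w)\ge1-K\varepsilon^c. \tag{1.1}
$$
*Moreover,*
$$
P(Z_n\ge k+1)\le e^wP(Z_n\ge k)^{1+1/w}+K\varepsilon^c\quad\text{for all integers }k. \tag{1.2}
$$
*The constants $K,c>0$ depend only on $w$ and $R$.*

The error term does not involve $b$, which may be of order $\log n/\log\log n$ even if $n\sigma^2\to0$. The number $w+1$ is exact for each individual class.

**Corollary.** *For a class $\mathcal C$ of measurable sets and an integer $w\ge1$ the following are equivalent.*

*(i) The rank of $\mathcal C$ is at most $w$.*

*(ii) Whenever distributions $\mu_n$ and countable subclasses $\mathcal C_n\subset\mathcal C$ satisfy $n\sup_{C\in\mathcal C_n}\mu_n(C)\to0$, the corresponding maxima satisfy $P(b_n\le Z_n\le b_n+w)\to1$ with some integers $b_n$.*

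Under a symmetry condition Theorem 1 extends to the whole range $n\sigma^2=o(\log n)$. A *symmetry* is a bimeasurable, $\mu$-preserving bijection of $X$ which maps $\mathcal C$ onto itself. We call $(\mathcal C,\mu)$ *homogeneous* if every measurable function invariant under all symmetries is $\mu$-almost everywhere constant. This holds, for instance, if the symmetries act transitively.

**Theorem 2.** *If the conditions of Theorem 1 hold, $n\ge2$, and $(\mathcal C,\mu)$ is homogeneous, then (1.1) and (1.2) also hold with*
$$
\varepsilon=\frac{1+n\sigma^2}{\log n}.
$$

For windows of small diameter, (1.2) reduces the number of values to two, whatever the rank is.

**Theorem 3.** *Fix $q,d\ge1$, and let $\mu$ be the uniform distribution on $[0,1]^q$. Let $\mathcal C_n$ be non-empty countable classes of Borel subsets of $\mathbb R^q$, of VC dimension at most $d$ and invariant under rational translations. Assume that*
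$$
\sup_{C\in\mathcal C_n}\operatorname{diam}C\to0\quad\text{and}\quad n\sup_{C\in\mathcal C_n}\operatorname{vol}C=o(\log n).
$$
*Then $P(Z_n\in\{b_n,b_n+1\})\to1$ with some integers $b_n$.*

Section 2 shows that the number of values and the ranges of $\sigma^2$ in Theorems 1 and 2 cannot be improved. Section 3 contains the proofs, and Section 4 some remarks on them. First we compare the results with earlier ones.

General concentration inequalities, those of Talagrand and Bousquet and those for self-bounding functions (see [3]), confine $Z_n$ to an interval of length of order $(n\sigma^2+EZ_n)^{1/2}$. This length tends to infinity together with $EZ_n$. Major's estimates give a bounded interval if $\sigma^2\le n^{-200}$, because $Z_n$ itself is then bounded with high probability.

Two-point concentration is known in particular models. See Anderson [1] for maxima of Poisson variables, [9] for the fullest cell of a random allocation, and Penrose [16] for the translates of one window. Müller [14] proved it for the clique number and other local parameters of random geometric graphs with mean degree $o(\log n)$. These models have short range dependence. Theorems 1 and 2 assume nothing of this kind, and in Theorem 3 the windows may vary in shape and be arbitrarily elongated. On the other hand, Müller's theorem on cliques does not follow from ours, since the sets of a given diameter in the plane do not form a VC class.

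## 2. Discussion of the conditions, and examples.

**The rank and other parameters.** The first column of an array is shattered, so a class of VC dimension at most $d$ is of type $(d,2)$. A shattered set of $(w+1)R$ points can be arranged into an array, so a class of type $(w,R)$ has VC dimension less than $(w+1)R$.

Under the uniform distribution on an $r\times R$ array, the sets $C_\tau$ have $L_1$ distance at least $2/(rR)$ from each other. For an $L_1$-dense class this gives $R^r\le D(rR)^L$. Hence such a class is of type $(\lfloor L\rfloor,R)$ with some $R=R(D,L)$. Thus $\lfloor L\rfloor+1$ values suffice in Theorems 1 and 2, and $D$ affects only the error term.

The rank can be smaller than the VC dimension. By Clarkson and Shor [5], for fixed $r$ half-spaces cut only $O(N^{\lfloor q/2\rfloor})$ subsets of size $r$ from $N$ points of $\mathbb R^q$. So half-spaces have rank at most $\lfloor q/2\rfloor$. By lifting to a paraboloid, balls have rank at most $\lfloor(q+1)/2\rfloor$. In particular, for discs in the plane, whose VC dimension is 3, two values suffice under every distribution if $n\sigma^2\to0$.

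For closed balls in $\mathbb R^3$ three values may be needed. Indeed, for all $s,t$ there is a ball with centre $(s,t,\frac{s^2-t^2+1}2)$ which touches the line $\{(x,0,0)\}$ at $x=s$ and the line $\{(0,y,1)\}$ at $y=t$. So the rank is 2.

**Proof of the Corollary.** Theorem 1 shows that (i) implies (ii). Suppose that (i) fails, and put $r=w+1$. For $n\ge r$ take an $r\times(n+1)$ array. Give mass $n^{-2}$ to each point of its first $n$ columns, and put the remaining mass on a point of the last column. Let $\mathcal C_n=\{C_\tau:\tau\in\{1,\dots,n\}^r\}$. Then $n\mu_n(C_\tau)=r/n$.

With probability tending to one, no point of the first $n$ columns is hit twice. In that case $Z_n$ is the number of rows hit in these columns. Its limit distribution is binomial with parameters $r$ and $1-e^{-1}$, which has $w+2$ values. So (ii) fails. ∎

Homogeneity does not reduce the number of values. Take the uniform distribution on $n^2$ points and the class of all $w$-element subsets, which is of type $(w,2)$. Then $Z_n$ converges in distribution to $w+\min(w,N)$, where $N$ is Poisson with mean $\frac12$, the limiting number of points hit twice.

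**The ranges of $\sigma^2$.** A class consisting of one set of probability $\beta/n$ gives a Poisson limit distribution. So Theorem 1 cannot be extended beyond $n\sigma^2\to0$.

For Theorem 2 consider the example of [11]: $N$ disjoint intervals of length $\sigma^2=1/N$ in $[0,1)$, with Lebesgue measure. It is homogeneous and of type $(1,2)$. Let $n\sigma^2\sim\beta\log n$ with any $\beta>0$. By (3.3) below, we may replace $Z_n$ by the maximum of $N$ independent Poisson variables with mean $n\sigma^2$. Its median $m$ is $O(\log n)$.

In this range of $k$ the tail probabilities $u_k$ of one such variable satisfy $u_{k+1}\ge\text{const}\cdot u_k$. Therefore $Nu_{m+j}$ stays away from $0$ and $\infty$ for each fixed integer $j$, and no interval of bounded length has probability tending to one. So the range of Theorem 2 ends at the same order of magnitude as Major's Poissonian range.

Inequality (1.2) shows that for $w\ge2$ not every distribution on $\{0,\dots,w\}$ is a possible limit. This suggests the following question.

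**Problem.** *Describe all limit distributions of $Z_n-b_n$ for classes of rank $w$ when $n\sigma^2\to0$.*

## 3. Proof of Theorem 1 and of its extensions.

Put $r=w+1$. Until the proof of Theorem 3 all classes are of type $(w,R)$, and $d=rR$ bounds their VC dimension. The letters $K$ and $c$ denote positive constants depending only on $w$ and $R$, which may change from line to line. The type is preserved when we pass to a subclass, restrict the space, split a point into copies, or add a point lying in no set.

For a finite point configuration $\Pi$, let $\Pi(C)$ be the number of its points in $C$, and put $Z(\Pi)=\max_{C\in\mathcal C}\Pi(C)$. For integer valued random variables put
$$
\Delta(Y,Y')=\sup_k|P(Y\ge k)-P(Y'\ge k)|.
$$
We call $Y$ *$\gamma$-narrow* if it satisfies (1.1) for some $b$, and (1.2), with $\gamma$ in place of $K\varepsilon^c$. In that case any $Y'$ is $(\gamma+K\Delta(Y,Y'))$-narrow.

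The first lemma is a simple estimate of the kind proved in [11].

**Lemma 3.1.** *Let $\nu$ be a measure with $\nu(X)\le V$, where $V\ge2$, and $\nu(C)\le\lambda$ for all $C\in\mathcal C$. If $\Pi_0$ is a Poisson process with intensity $\delta\nu$, $0<\delta\le\frac12$, then*
$$
P(Z(\Pi_0)\ge\ell)\le KV^d4^\lambda(2\delta)^\ell,\qquad\ell\ge1. \tag{3.1}
$$
*If $\Pi$ is a Poisson process with intensity $\nu$, then*
$$
EZ(\Pi)\le K(\lambda+\log V). \tag{3.2}
$$

*Proof.* Take an independent Poisson process $\Pi_1$ with intensity $(1-\delta)\nu$. By Markov's inequality, the probability in (3.1) is at most twice the probability that some $C$ satisfies $\Pi_0(C)\ge\ell$ and $\Pi_1(C)\le2\lambda$.

Condition on the $M$ points of $\Pi_0+\Pi_1$. By Sauer's lemma the class has at most $(M+1)^d$ traces on them. In a trace with $k$ points, the number $B$ of points of $\Pi_0$ is binomial with parameters $k$ and $\delta$. Hence
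$$
P(B\ge\ell,\ k-B\le2\lambda)\le E\big[(2\delta)^{\ell-B}2^{2\lambda-(k-B)}\big]=(2\delta)^\ell4^\lambda\big(1-\tfrac\delta2\big)^k.
$$
Since $E(M+1)^d\le KV^d$, we get (3.1). Applying it to $4\nu$ with $\delta=\frac14$ gives (3.2). ∎

This allows us to Poissonize the sample. The sequence $a_m=EZ_m$ is non-decreasing, and deleting a random sample point shows that $a_m/m$ is non-increasing. Hence $|a_m-a_n|\le|m-n|a_n/n$. Let $M$ be an independent Poisson variable with mean $n\ge2$. Then $a_n\le2EZ_M$, and $Z_m$ is monotone in $m$. So
$$
P(Z_M\ne Z_n)\le E|a_M-a_n|\le\frac{K(n\sigma^2+\log n)}{\sqrt n}. \tag{3.3}
$$

The exact value of $w$ enters through the next lemma. Put $c_0=R^{-r}$.

**Lemma 3.2.** *If $\mu(C)\le\rho$ for all $C\in\mathcal C$, then the probability $a$ that $\xi_1,\dots,\xi_r$ lie in a common member of $\mathcal C$ is at most $K\rho^{c_0}$.*

*Proof.* Take independent $\mu$-distributed points $x_{ij}$, $1\le i\le r$, $1\le j\le R$. For each $\tau$ let $C_\tau$ be the first set, in a fixed enumeration of $\mathcal C$, which contains $x_{1\tau_1},\dots,x_{r\tau_r}$, if there is one. Jensen's inequality, applied once for each row, shows that all the sets $C_\tau$ exist with probability at least $a^{R^r}$.

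The set $C_\tau$ is independent of $x_{ij}$ when $j\ne\tau_i$. So the probability that some $C_\tau$ contains such a point is at most $rR^{r+1}\rho$. Since there is no $r\times R$ array, $a^{R^r}\le rR^{r+1}\rho$. ∎

Lemma 3.2 settles samples of bounded size. We shall reduce the general case to this one by conditioning, so we need a setting which is closed under conditioning.

A *model* consists of a finite set $I$, independent Poisson variables $N_i$ with means $p_i$, $i\in I$, a non-empty class $\mathcal D$ of subsets of $I$ of type $(w,R)$, and integers $b_C$, $C\in\mathcal D$. Its *maximum* is
$$
Y=Y(N)=\max_{C\in\mathcal D}\Big(b_C+\sum_{i\in C}N_i\Big).
$$
Its *mass* is $\sum_ip_i$, and its *load* is $\max_C\sum_{i\in C}p_i$. By splitting points we can make $\sum_ip_i^2$ arbitrarily small without changing the mass, the load or the distribution of $Y$.

Let $e_i$ be the $i$-th unit vector, and put $D_iY=Y(N+e_i)-Y(N)\in\{0,1\}$. Removing a point outside a maximizing set does not change $Y$. Therefore
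$$
\sum_ip_iED_iY=E\sum_iN_i\big(Y(N)-Y(N-e_i)\big)\le E\max_{C\in\mathcal D}\sum_{i\in C}N_i. \tag{3.4}
$$

Order $I$, and examine its first $s$ elements one after the other, with given thresholds $\eta_i>0$. Let $\mathcal H_i$ be the $\sigma$-algebra generated by the values read in the first $i$ steps. At step $i$ compute
$$
\alpha_i=E(D_iY\mid\mathcal H_{i-1}),
$$
and read $N_i$ if and only if $\alpha_i\le\eta_i$. Let $A\subset I$ be the set of all elements which have not been read at the end.

**Lemma 3.3.** *Given $\mathcal H_s$, the variable $Y$ is the maximum of a model on $A$, with the same means $p_i$ and with the traces of $\mathcal D$ on $A$ as its class. For $i\le s$ we have $P(i\in A)\le ED_iY/\eta_i$. Moreover,*
$$
E\sum_k\big(P(Y\ge k\mid\mathcal H_s)-P(Y\ge k)\big)^2\le\sum_{i\le s}p_i\,(\eta_iED_iY+p_i). \tag{3.5}
$$

*Proof.* An atom of $\mathcal H_i$ prescribes the values of the variables read so far and puts no restriction on the others. These therefore remain independent, with their original distributions. The values read can be absorbed into the numbers $b_C$, and this gives the first statement. The second one is Markov's inequality, since $E\alpha_i=ED_iY$.

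The left-hand side of (3.5) is the sum of the variances of the increments of the martingales $P(Y\ge k\mid\mathcal H_i)$. Fix an atom of $\mathcal H_{i-1}$ on which $N_i$ is read, and work conditionally on it. Put
$$
g_k(m)=P(Y\ge k\mid N_i=m),\qquad a(m)=E(D_iY\mid N_i=m)\in[0,1].
$$
The numbers $g_k(m+1)-g_k(m)$ are non-negative, and their sum over $k$ is $a(m)$. The Poincaré inequality for the Poisson distribution states that $\operatorname{Var}g(N_i)\le p_iE(g(N_i+1)-g(N_i))^2$. It yields
$$
\sum_k\operatorname{Var}g_k(N_i)\le p_iEa(N_i)^2=p_i\big(\alpha_i^2+\operatorname{Var}a(N_i)\big)\le p_i(\eta_i\alpha_i+p_i).
$$
Here we used $\operatorname{Var}a(N_i)\le P(N_i\ne0)\le p_i$. Take expectations and sum over $i$. ∎

**Proposition 3.4.** *The maximum of a model with load at most $\lambda>0$ is $K\lambda^c$-narrow, whatever its mass is.*

*Proof.* We may assume that $\lambda$ is so small that $V=\lambda^{-c_0/(2r)}\ge2$.

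Suppose that the mass $W$ exceeds $V$. By (3.2) and (3.4), $\sum_ip_iED_iY\le K_1\log W$. Arrange that $\sum_ip_i^2\le1/W$, and examine all elements with the threshold $\eta=6K_1(\log W)/W$. The expected mass of $A$ is at most $W/6$, and the right-hand side of (3.5) is at most $K(\log W)^2/W$. By Markov's inequality, there is an atom of $\mathcal H_s$ on which neither the mass of $A$ nor the sum of squares in (3.5) exceeds three times its bound. This atom gives a model with mass at most $W/2$ and load at most $\lambda$, whose maximum is within $\Delta$-distance $KW^{-1/3}$ of $Y$.

Repeat this step until the mass is at most $V$. The masses are at least halved each time, so the errors add up to at most $KV^{-1/3}$. Thus it remains to treat a model with mass at most $V$.

Add a point lying in no set, so that the mass becomes exactly $V$. By Lemma 3.2, the expected number of $r$-tuples of Poisson points lying in a common set is at most $KV^r\lambda^{c_0}=K\lambda^{c_0/2}$. Outside an event of this probability no set contains more than $w$ points, and then $b\le Y\le b+w$ with $b=\max_Cb_C$. This proves (1.1).

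To prove (1.2), colour the Poisson points independently and uniformly with $w+1$ colours. Let $E_j$ be the event that the maximum is at least $k$ after the points of colour $j$ are deleted. Clearly $P(E_j)\le P(Y\ge k)$. Suppose that $Y\ge k+1$ and no set contains more than $w$ points. Then with conditional probability at least $(w+1)!/(w+1)^w\ge e^{-w}$ the points of a maximizing set get different colours, and all the events $E_j$ occur.

The colour classes are independent, and $E_j$ does not depend on the $j$-th one. For such events the Loomis–Whitney inequality on product spaces [7] states that $P(\bigcap_jE_j)\le\prod_jP(E_j)^{1/w}$. This gives (1.2). ∎

*Proof of Theorem 1.* Let $\lambda=n\sigma^2$ be small, and define $V$ as above.

If $n\le V$, then Lemma 3.2 gives $P(Z_n>w)\le K\lambda^{c_0/2}$, which is (1.1) with $b=0$. The colouring argument applies to the sample itself and gives (1.2). Here we colour the indices $1,\dots,n$, and use the Loomis–Whitney inequality conditionally on the colours.

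If $n>V$, then by (3.3) we may replace the sample by a Poisson process with intensity $n\mu$, at the cost of an error $K\lambda^c$. The maximum over a sufficiently large finite subclass equals the whole maximum with probability arbitrarily close to one. The atoms of this subclass define a model with load at most $\lambda$, and Proposition 3.4 applies. ∎

In Theorem 2 the load may be large. We shall show that the unread region can nevertheless be chosen so that it meets the maximizing set only in a small mass. The reason is that the maximizing set cannot be predicted before almost the whole sample has been seen.

Let $C^*(\Pi)$ be the first set, in a fixed enumeration of $\mathcal C$, at which $Z(\Pi)$ is attained. Put $\nu=n\mu$, where $n\ge2$ may now be any real number. We call $(\Pi,\Pi')$ a *$\delta$-pair* if
$$
\Pi=\Pi_0+\Pi_1,\qquad\Pi'=\Pi_0+\Pi_2,
$$
where $\Pi_0,\Pi_1,\Pi_2$ are independent Poisson processes with intensities $\delta\nu$, $(1-\delta)\nu$ and $(1-\delta)\nu$. We use two classical facts.

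(F1) For bounded $g$ and a $\delta$-pair, $Eg(\Pi)g(\Pi')=\sum_{j\ge0}a_j\delta^j$ for $0\le\delta\le1$, with coefficients $a_j\ge0$. This is Mehler's formula combined with the chaos expansion, see [10].

(F2) There is an integer $m=m(d)$ with the following property [17]. For every $t\ge m$ and every distribution, with probability at least $0.9$ the relative frequencies of all sets of $\mathcal C$ in a sample of size $t$ are within $0.1$ of their probabilities. We call such a sample *accurate*.

**Lemma 3.5.** *Let $(\mathcal C,\mu)$ be homogeneous, and let $\nu(C)\le\log n$ for all $C\in\mathcal C$. Let $0<\theta\le\frac12$ and $z=\theta\log n\ge1$. Then a $(1-\theta)$-pair satisfies*
$$
\theta\,E\nu\big(C^*(\Pi)\cap C^*(\Pi')\big)\le Kz^{-5}. \tag{3.6}
$$

*Proof.* The left-hand side is at most $z$. So we may assume that $z$, and hence $n$, exceeds a large constant. Put
$$
v=z^{-6}\log n,\qquad\beta=P\big(\nu(C^*(\Pi)\cap C^*(\Pi'))\ge v\big).
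$$
The left-hand side of (3.6) is at most $z^{-5}+z\beta$. It is enough to show that $\beta\le Kz^{-6}$.

*Step 1. A fixed point is rarely covered.* The probability that adding the point $x$ to $\Pi$ increases $Z(\Pi)$ is invariant under the symmetries. So it equals a constant $\kappa$ for almost all $x$. By the Mecke formula, as in (3.4), $n\kappa\le EZ(\Pi)$. Hence by (3.2)
$$
P(x\in C^*(\Pi))\le\kappa\le\frac{K\log n}n\quad\text{for almost all }x. \tag{3.7}
$$

*Step 2. A function which counts large intersections.* Call $\bar x\in X^m$ *good* if there is a set $B$ with the following properties: it is the intersection of two members of $\mathcal C$, it satisfies $\nu(B)\ge v$, and every $C\in\mathcal C$ containing all points of $\bar x$ satisfies $\nu(C\cap B)\ge0.9\,\nu(B)$. For a $\delta$-pair define
$$
\Phi(\delta)=\int_{\bar x\text{ good}}P\big(\bar x\subset C^*(\Pi)\cap C^*(\Pi')\big)\,\nu^m(d\bar x).
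$$
Clearly $\Phi(1)\le(\log n)^m$. If $B$ is an intersection of two members with $\nu(B)\ge v$, then every accurate sample of size $m$ from the normalized restriction of $\nu$ to $B$ is good. So (F2) gives
$$
\Phi(1-\theta)\ge0.9\,\beta v^m. \tag{3.8}
$$

*Step 3. An estimate for small $\delta$.* Put
$$
a=560(d+3),\qquad\delta=\tfrac12z^{-a},\qquad\ell=\Big\lceil\frac{\log n}{560\log z}\Big\rceil,\qquad t=20\ell.
$$
Since $\log n\ge z$ and $z$ is large, we have $m\le t\le\frac{\log n}{14\log z}$. Consequently
$$
(1+t/v)^t\le z^{7t}\le n^{1/2}. \tag{3.9}
$$
In this step we consider a $\delta$-pair. By (3.1), $P(Z(\Pi_0)>\ell)\le Kn^{d+2}z^{-a\ell}\le K/n$.

Fix a good $\bar x$ and a set $B$ belonging to it. Let $\mathcal E_{\bar x}$ be the event that some $C\in\mathcal C$ containing $\bar x$ satisfies $\Pi_2(C)\ge Z(\Pi_2)-\ell$. This event is independent of $\Pi$, and it occurs whenever $Z(\Pi_0)\le\ell$ and $\bar x\subset C^*(\Pi')$. Therefore
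$$
\Phi(\delta)\le(\log n)^m\Big(\frac Kn+\sup_{\bar x\text{ good}}P(\mathcal E_{\bar x})\Big). \tag{3.10}
$$

To bound $P(\mathcal E_{\bar x})$, add to $\Pi'$ an independent sample of size $t$ from the normalized restriction of $\nu$ to $B$, and call the result $\Pi''$. By independence, with probability at least $\frac12P(\mathcal E_{\bar x})$ the event $\mathcal E_{\bar x}$ occurs, $Z(\Pi_0)\le\ell$, and the added sample is accurate. In that case the set $C$ in the definition of $\mathcal E_{\bar x}$ satisfies
$$
\Pi''(C)\ge Z(\Pi_2)-\ell+0.8t=Z(\Pi_2)+15\ell.
$$
On the other hand, every $C'\in\mathcal C$ with $\nu(C'\cap B)\le\frac12\nu(B)$ satisfies
$$
\Pi''(C')\le Z(\Pi_2)+\ell+0.6t=Z(\Pi_2)+13\ell.
$$
So $C^*(\Pi'')$ covers more than half of $B$.

For the Poisson process $\Pi$, the probability that $C^*(\Pi)$ covers more than half of $B$ is at most $2\kappa$, by (3.7). The distribution of $\Pi''$ has density $N(N-1)\cdots(N-t+1)/\nu(B)^t$ with respect to that of $\Pi$, where $N$ is the number of points in $B$. The second moment of this density is
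$$
\sum_{j=0}^t\binom tj^2j!\,\nu(B)^{-j}\le(1+t/v)^t.
$$
By the Cauchy–Schwarz inequality and (3.9), $\frac12P(\mathcal E_{\bar x})\le(2\kappa)^{1/2}n^{1/4}$. Together with (3.7) and (3.10) this gives, for large $n$,
$$
\Phi(\delta)\le n^{-1/5}(\log n)^m.
$$

*Step 4. Interpolation.* Write $1-\theta=\delta^\gamma$. Then $\frac\theta{2a\log z}\le\gamma\le1$. Apply Hölder's inequality to the series in (F1), and then to the integral defining $\Phi$. We get
$$
\Phi(1-\theta)\le\Phi(\delta)^\gamma\Phi(1)^{1-\gamma}\le(\log n)^m\exp\Big(-\frac z{10a\log z}\Big).
$$
By (3.8), $\beta\le2z^{6m}\exp\big(-\frac z{10a\log z}\big)\le Kz^{-6}$. ∎

*Proof of Theorem 2.* We may assume that $\varepsilon$ is small. Note that $\log n\ge1/\varepsilon$. By (3.3) it is enough to prove the statement for $Z(\Pi)$, where $\Pi$ is a Poisson process with intensity $\nu=n\mu$. We do this for all real $n$.

Attach an independent uniform time in $(0,1]$ to each point of $\Pi$, and let $\bar\nu$ be the product of $\nu$ and Lebesgue measure. Put $\theta_j=2^{-j}$ and $z_j=\theta_j\log n$. Let $J\ge1$ be the largest index with $z_J\ge\varepsilon^{-1/2}$. For $1\le j\le J$ the *$j$-th layer* is $X\times(1-2\theta_j,1-\theta_j]$. Observe that $\sum_{j\le J}1/z_j\le2\sqrt\varepsilon$.

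Write $C^*=C^*(\Pi)$. Choose a finite subclass $\mathcal D$ with $P(C^*\notin\mathcal D)\le\varepsilon$, and put $Y=\max_{C\in\mathcal D}\Pi(C)$. This is the maximum of a model whose elements are the products of the atoms of $\mathcal D$ with short time intervals. We choose these intervals so that they respect the layers and $\sum_ip_i^2\le\varepsilon$.

Examine the elements of the layers $1,\dots,J$ in the order of time, with threshold $z_j^{-2}$ in the $j$-th layer. Nothing is read after time $1-\theta_J$.

The number $ED_iY$ depends only on the atom of $\mathcal D$ belonging to $i$. So by (3.2) and (3.4), the sum of $p_iED_iY$ over the $j$-th layer is at most $K\theta_j\log n=Kz_j$. Let $A_j$ be the unread part of this layer. Lemma 3.3 gives $E\bar\nu(A_j)\le Kz_j^3$ and
$$
E\sup_k\big(P(Y\ge k\mid\mathcal H_s)-P(Y\ge k)\big)^2\le K\sum_{j\le J}\frac1{z_j}+\varepsilon\le K\sqrt\varepsilon. \tag{3.11}
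$$

Identify a set $C\subset X$ with $C\times(0,1]$. Let $h_j(x)$ be the conditional probability of $x\in C^*$, given all points up to time $1-\theta_j$. These points determine $A_j$. Also, $\theta_jE\int h_j^2\,d\nu$ is the left-hand side of (3.6) with $\theta=\theta_j$. By the Cauchy–Schwarz inequality and Lemma 3.5,
$$
E\bar\nu(A_j\cap C^*)=E\int_{A_j}h_j\,d\bar\nu\le(Kz_j^3)^{1/2}(Kz_j^{-5})^{1/2}\le\frac K{z_j}.
$$
The part of $C^*$ after time $1-\theta_J$ has mass at most $\theta_Jn\sigma^2\le z_J\varepsilon\le2\sqrt\varepsilon$. So the whole unread region $A$ satisfies $E\bar\nu(A\cap C^*)\le K\sqrt\varepsilon$.

Put $\mathcal D_A=\{C\in\mathcal D:\bar\nu(A\cap C)\le\varepsilon^{1/4}\}$. Then $P(C^*\notin\mathcal D_A)\le K\varepsilon^{1/4}$. By this and (3.11), there is an atom $H$ of $\mathcal H_s$ such that
$$
\sup_k|P(Y\ge k\mid H)-P(Y\ge k)|+P(C^*\notin\mathcal D_A\mid H)\le K\varepsilon^{1/4}<1.
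$$
Given $H$, the variable $\max_{C\in\mathcal D_A}\Pi(C)$ is the maximum of a model with load at most $\varepsilon^{1/4}$, and it equals $Y$ whenever $C^*\in\mathcal D_A$. Hence $Z(\Pi)$ is within $\Delta$-distance $K\varepsilon^{1/4}$ of the maximum of such a model. Proposition 3.4 completes the proof. ∎

*Proof of Theorem 3.* By (3.3) we may work with a Poisson process of intensity $n$ on the unit cube. Let $Z$ be the corresponding maximum. Fix an integer $m$, and cut the cube into $M=m^q$ congruent small cubes.

Identify the opposite faces of the unit cube and project $\mathcal C_n$ to the resulting torus. Let $Y$ be the maximum on this torus. Define $Y_1,\dots,Y_M$ in the same way for the small cubes. These $M$ variables are independent and identically distributed.

Let $Z'$ be the maximum over those members of $\mathcal C_n$ which lie inside one open small cube. Clearly $Z'\le Z\le Y$. On any of the tori, shifting the configuration by a uniform random element of a fine rational grid preserves its distribution. Since the diameters tend to zero, such a shift moves a given maximizing set inside an open small cube with probability $1-o(1)$. Hence with probability $1-o(1)$ we have $Y=Z'=\max_iY_i$. Writing $u_k=P(Y_1\ge k)$, we get
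$$
P(Z<k)=(1-u_k)^M+o(1)\quad\text{uniformly in }k. \tag{3.12}
$$

The projected class on a small torus is homogeneous, because the rational translations act ergodically. For large $n$ its VC dimension is at most $d$, because a shattered set lies in one window, and so it lifts to a shattered set in $\mathbb R^q$. Thus the class is of type $(d,2)$. The Poisson form of Theorem 2 gives $u_{k+1}\le e^du_k^{1+1/d}+o(1)$, uniformly in $k$.

Fix $0<\gamma<1$, and let $k=k_n$ be the least integer with $P(Z\le k)\ge\gamma$. It does not depend on $M$, and $P(Z<k)<\gamma$. By (3.12), $u_{k+1}\le M^{-1}\log\frac2\gamma$ for large $n$. Therefore
$$
P(Z\ge k+2)\le Mu_{k+2}+o(1)\le e^dM^{-1/d}\Big(\log\frac2\gamma\Big)^{1+1/d}+o(1).
$$
Since $M$ can be arbitrarily large, $P(Z\ge k+2)\to0$. So $\liminf_nP(Z\in\{k,k+1\})\ge1-\gamma$. As $\gamma$ was arbitrary, $\max_bP(Z\in\{b,b+1\})\to1$. ∎

## 4. Some remarks on the method and the results.

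A proof by first and second moments would begin by finding $b$. For a general class we have no formula for this number, and our proof does not provide one. Instead, Lemma 3.3 replaces the problem by a smaller one whose maximum has almost the same distribution. The large value of $Z_n$ is absorbed into the constants $b_C$, and what remains random is a Poisson process whose mass does not depend on $n$. This is why the rank, which describes samples of bounded size, governs the fluctuations for all $n$.

Several ingredients have well-known ancestors. Bounding martingale increments along a decision tree by the influences of a monotone function is familiar from the work of O'Donnell and Servedio [15]. Hatami's structure theorem [8] also describes functions of small total influence through a small set of coordinates that depends on the configuration. Our procedure reads the coordinates of *small* influence, in order to learn as little as possible about the function. Lemma 3.1 uses the double sample argument of [17]. Lemma 3.2 is Erdős's box argument [6], in a form close to Matoušek's proof of the fractional Helly theorem for VC classes [13].

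The connection between small fluctuations and instability of the maximizer, and the interpolation in Step 4 of Lemma 3.5, are ideas from Chatterjee's theory of superconcentration [4]. In Gaussian spaces instability is often derived from hypercontractivity, which fails for Poisson processes. Steps 2 and 3 take its place. By the VC property, boundedly many points of a set determine a piece of it of non-negligible measure, and additional sample points can be planted in this piece. Homogeneity was used only to obtain (3.7).

We have treated only indicator functions, while [11] deals with bounded real valued functions. Also, the exponent $c$ given by the proof is very small, because Lemma 3.2 uses nothing except the absence of one array. We do not know its best value.

**References.**

[1] C. W. Anderson: Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *J. Appl. Probab.* **7** (1970)

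[2] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko: Vapnik–Chervonenkis density in some theories without the independence property, I. arXiv:1109.5438

[3] S. Boucheron, G. Lugosi, P. Massart: *Concentration inequalities.* Oxford University Press (2013)

[4] S. Chatterjee: *Superconcentration and related topics.* Springer (2014)

[5] K. L. Clarkson, P. W. Shor: Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** (1989)

[6] P. Erdős: On extremal problems of graphs and generalized graphs. *Israel J. Math.* **2** (1964)

[7] H. Finner: A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** (1992)

[8] H. Hatami: A structure theorem for Boolean functions with small total influences. *Ann. of Math.* **176** (2012)

[9] V. F. Kolchin, B. A. Sevast'yanov, V. P. Chistyakov: *Random allocations.* Winston (1978)

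[10] G. Last, M. Penrose: *Lectures on the Poisson process.* Cambridge University Press (2017)

[11] P. Major: On the tail behaviour of the distribution function of the maximum for the partial sums of a class of i.i.d. random variables. arXiv preprint (2014)

[12] P. Major: Sharp estimate on the supremum of a class of partial sums of small i.i.d. random variables. arXiv:1407.1224

[13] J. Matoušek: Bounded VC-dimension implies a fractional Helly theorem. *Discrete Comput. Geom.* **31** (2004)

[14] T. Müller: Two-point concentration in random geometric graphs. *Combinatorica* **28** (2008)

[15] R. O'Donnell, R. A. Servedio: Learning monotone decision trees in polynomial time. *SIAM J. Comput.* **37** (2007)

[16] M. D. Penrose: Focusing of the scan statistic and geometric clique number. *Adv. in Appl. Probab.* **34** (2002)

[17] V. N. Vapnik, A. Ya. Červonenkis: On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** (1971)
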